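\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{braket}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Multiparameter estimation with scrambling dynamics: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Gong, Ye, Mark, and Choi: random Clifford
dynamics allow $K$ weak signals to be estimated to worst-case error $\epsilon$
from $O(\log(K/\delta)/\epsilon^2)$ measurements, with failure probability
$\delta$ and with higher-order bias neglected. The signals may be coherent or
incoherent, non-commuting, and time-dependent. We replace the joint least-squares
fit by an average of one bit per shot, taken over the circuits that isolate the
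signal of interest. Both kinds of signal are then handled by one collision
probability and elementary tail bounds, and no matrix is inverted. Logarithmically
many fixed circuits suffice for up to $2^N/4$ signals of each kind on $N$ qubits.
With more circuits, the sample bound holds for every signal set except one family
for which estimation is impossible.
\end{abstract}

\maketitle

Quantum sensors are often exposed to many unknown signals at once~\cite{Degen}.
Mapping a field, reconstructing a waveform~\cite{Tsang}, and locating the errors
of a processor all lead to long lists of parameters, whose generators need not
commute. It is therefore important to know how the number of measurements grows
with the length of the list.

Randomization can keep this growth slow. Random input states give access to the
diagonal of a process matrix~\cite{BPP}, random stabilizer measurements recover
sparse Pauli noise~\cite{HYF}, and random circuit sampling resolves error rates in
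space and time~\cite{Manole}. Randomized measurements~\cite{ZhouChen} and
linearized models of Clifford circuits~\cite{Miller} serve related estimation
tasks. Gong, Ye, Mark, and Choi~\cite{GYMC} recently treated coherent and
incoherent time-dependent signals with a single protocol, an echo built from
random Clifford unitaries. Their main theorem, given as two worst-case bounds in
their Supplemental Material, says that
\begin{equation}\label{eq:main}
M=O\!\left(\frac{\log(K_c/\delta)}{\epsilon^2}\right)
\qquad\text{and}\qquad
M=O\!\left(\frac{\log(K_{ic}/\delta)}{\epsilon^2}\right)
\end{equation}
shots determine $K_c$ coherent and $K_{ic}$ incoherent signals, respectively, to
additive error $\epsilon$ with probability $1-\delta$. The signals are assumed
weak, and bias is neglected. Their proof fits all signals jointly and approximates
the Gram matrix of the fit by a diagonal one. For each kind of signal, it then
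Poissonizes the counts, applies sub-exponential tail bounds, Taylor expands a
ratio, and removes the Poissonization.

In this work, we prove Eq.~\eqref{eq:main} without these steps. The idea is that
the experimenter can compute in advance which circuits confuse a given signal with
another, and can ignore those circuits when estimating that signal. A constant
fraction of the data survives, and on this fraction the problem has only one
unknown. We outline the argument here and give it in full in the Supplemental
Material (SM) below.

\textit{Sensing one signal---}
The echo replaces the generator of a signal by a random signed Pauli string $Q$.
This string sends $\ket0\equiv\ket0^{\otimes N}$ to a multiple of a basis state
$\ket a$, and we call $a$ the \emph{address} of the signal. An incoherent signal
of rate $\gamma$ with $a\ne0$ produces the $z$-basis outcome $a$ with probability
$\gamma$. A coherent signal produces the state
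$\cos\theta\ket0-i\sin\theta\,Q\ket0$. For about half of all circuits
$Q\ket0=\pm i\ket a$, and then the parity $(-1)^{a\cdot z}$ of the $x$-basis
outcome $z$ has mean $\pm\sin2\theta$. In either case the signal is read from one
bit per shot.

\textit{Sensing many signals via isolation---}
At leading order, this bit responds only to signals with the same address. Two
signals share an address with probability less than $1/(2^N-1)$. Among at most
$2^N/4$ signals, a given one is therefore visible and alone at its address with
probability at least $1/4$. Once $O(\log(K/\delta))$ circuits are drawn, each of
the $K$ signals is isolated in a constant fraction of them. Its estimator is an
average of $\Omega(M)$ independent bounded variables, so Hoeffding's inequality
and a union bound give Eq.~\eqref{eq:main}. For larger signal sets we draw a new
circuit for each shot, and the collisions average out.

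\textit{Discussion---}
The protocol, its leading-order description by bitstrings, and the normalization
by the signal fidelity are due to Ref.~\cite{GYMC}. Our other ingredients also
have precedents. Hashing with random signs is the count sketch of Charikar, Chen,
and Farach-Colton~\cite{CCF}. Harper, Yu, and Flammia~\cite{HYF} hash Pauli errors
with stabilizer groups and read off the bins that hold a single error. At a single
time step, our incoherent estimator for large signal sets is essentially that of
Bendersky, Pastawski, and Paz~\cite{BPP}. What we add is the observation that
these ideas make the regression, and with it most of the analysis, unnecessary.

The post-processing becomes linear in the number of signals, where it was cubic.
Above $2^N/4$ signals we prove the sample bound, which is what the two theorems of
Ref.~\cite{GYMC} assert, but not a logarithmic number of circuits. Some cutoff is
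unavoidable, since $n_c$ circuits supply only $n_c2^N$ linear equations. The one
case we exclude has all $4^N-1$ Pauli strings as incoherent generators at two or
more time steps. The SM shows that the statement is false there.

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Global Clifford protocol}\label{sec:proof}

Let $d=2^N$. A \emph{label} $j=(P_j,t_j)$ consists of a non-identity Pauli string
and a time in $\{1,\dots,T\}$. We are given two nonempty, possibly overlapping
sets of generators. Pairing them with all times gives the set $\cC$ of $K_c$
coherent labels and the set $\cI$ of $K_{ic}$ incoherent labels. The unknown
parameters are $\theta_j\in[-1,1]$ for $j\in\cC$ and $\gamma_j\in[0,1)$ for
$j\in\cI$.

A \emph{circuit} consists of independent, uniformly random Clifford unitaries
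$C_1,\dots,C_T$. A shot starts from $\ket0$. Step $t$ applies $C_t$, followed by
the unitary $\exp(-i\sum_{j\in\cC:\,t_j=t}\theta_jP_j)$ and the channels
$\rho\mapsto(1-\gamma_j)\rho+\gamma_jP_j\rho P_j$ with $t_j=t$, in any fixed
order. Finally $(C_T\cdots C_1)^\dagger$ is applied, and all qubits are measured
in the $z$ basis or all in the $x$ basis. In each basis, $M$ shots are divided
equally among $n_c$ independent circuits. The signal fidelity is
\begin{equation}
A=\prod_{j\in\cC}\cos^2\theta_j\prod_{j\in\cI}(1-\gamma_j)
\ \ge\ 1-\sum_{j\in\cC}\theta_j^2-\sum_{j\in\cI}\gamma_j ,
\end{equation}
so $A=\Omega(1)$ in the weak-signal regime of Ref.~\cite{GYMC}.

We establish the following properties in turn.
\begin{enumerate}
\item At leading order, signals interfere only when their addresses coincide
[Eqs.~\eqref{eq:meanZ} and \eqref{eq:meanX}].
\item Such coincidences are rare (Lemma~\ref{lem:address}), so each signal is
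isolated in a constant fraction of the circuits (Lemma~\ref{lem:isolate}).
\item Equation~\eqref{eq:main} holds with few circuits for up to $d/4$ signals of
each kind (Theorem~\ref{thm:fixed}), and with one circuit per shot beyond that
(Theorem~\ref{thm:all}).
\end{enumerate}
We use the standard fact that Clifford conjugation permutes the non-identity Pauli
strings transitively, up to sign. We also use Hoeffding's
inequality~\cite{Hoeffding}: an average of $m$ independent variables, each
confined to an interval of length $\ell$, differs from its mean by more than
$\eta$ with probability at most $2e^{-2m\eta^2/\ell^2}$. We write $[\,\cdot\,]$
for the indicator of a statement.

\subsection{Estimator}

The products $U_t=C_t\cdots C_1$ are again independent and uniform, because
$(C_t)_t\mapsto(U_t)_t$ is a bijection. Since $C_t=U_tU_{t-1}^\dagger$, the
circuit acts as the signals alone would with each $P_j$ replaced by
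$Q_j=U_{t_j}^\dagger P_jU_{t_j}$. Define the address $a_j\in\{0,1\}^N$ and the
sign $s_j\in\{0,\pm1\}$ by
\begin{equation}
Q_j\ket0=\omega_j\ket{a_j},\qquad s_j=\operatorname{Im}\omega_j .
\end{equation}
We treat the absence of a signal as an extra label $0$, with $Q_0=I$ and $a_0=0$,
and put $\cI_0=\cI\cup\{0\}$. To first order, the state before measurement is
\begin{equation}\label{eq:first}
\ket0\!\bra0
-i\sum_{k\in\cC}\theta_k\big(\omega_k\ket{a_k}\!\bra0-\bar\omega_k\ket0\!\bra{a_k}\big)
+\sum_{k\in\cI}\gamma_k\big(\ket{a_k}\!\bra{a_k}-\ket0\!\bra0\big).
\end{equation}
Following Ref.~\cite{GYMC}, we retain the attenuation by $A$, which changes
nothing at first order, through the \emph{weights}
\begin{equation}
v_0=A,\qquad v_k=\frac{A\gamma_k}{1-\gamma_k},\qquad u_k=A\theta_k .
\end{equation}
The $x$-basis amplitudes of $\ket a$ are $(-1)^{a\cdot z}/\sqrt d$, so the
leading-order outcome distributions in the two bases are
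\begin{equation}\label{eq:model}
p_Z(z)=\sum_{k\in\cI_0}v_k[z=a_k],\qquad
p_X(z)=\frac1d\Big(1+2\sum_{k\in\cC}u_ks_k(-1)^{a_k\cdot z}\Big).
\end{equation}
These are the expressions on which the theorems of Ref.~\cite{GYMC} are based. We
write $\E_0$ for a mean computed by summing against them, and $\E$ for a true
mean. Tail bounds will be applied only to the true outcomes.

\medskip\noindent\textbf{Incoherent signals---}
For $j\in\cI_0$, give a $z$-basis outcome the \emph{score} $Z_j=[z=a_j]$. For a
fixed circuit,
\begin{equation}\label{eq:meanZ}
\E_0Z_j=\sum_{k\in\cI_0}v_k[a_k=a_j].
\end{equation}
The circuit \emph{isolates} $v_j$ if no other $k\in\cI_0$ has address $a_j$. In
that case $\E_0Z_j=v_j$.

\medskip\noindent\textbf{Coherent signals---}
For $j\in\cC$, give an $x$-basis outcome the score
$X_j=\frac12s_j(-1)^{a_j\cdot z}$. Distinct parities are orthogonal, and $s_j=0$
when $a_j=0$ because $Q_j$ is Hermitian. Hence
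\begin{equation}\label{eq:meanX}
\E_0X_j=\sum_{k\in\cC}u_ks_js_k[a_k=a_j].
\end{equation}
The circuit \emph{isolates} $u_j$ if $s_j\ne0$ and no other $k\in\cC$ has address
$a_j$. In that case $\E_0X_j=u_j$.

\medskip
We estimate each weight $w$ by the average $\hat w$ of its score over the shots
whose circuit isolates it, with $\hat w=0$ if there are none. Each parameter is a
ratio $f/g\in[-1,1]$ with $g\ge A$, namely
\begin{equation}\label{eq:ratio}
\theta_j=\frac{u_j}{v_0},\qquad \gamma_j=\frac{v_j}{v_0+v_j}.
\end{equation}
We estimate it by a minimizer of $|\hat f-y\hat g|$ over $y\in[-1,1]$. When
$\hat g\neq0$, this is $\hat f/\hat g$ clipped to $[-1,1]$.

Let $b$ be the largest value of $|\E\hat w-\E_0\hat w|$ among the weights used,
with the circuits held fixed. To neglect bias, as the theorems of Ref.~\cite{GYMC}
do, is to set $b=0$. We keep $b$ in the statements so that they apply to the exact
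dynamics, and check in Sec.~\ref{sec:bias} that it is of second order.

\subsection{Isolation}

We first compute the statistics of the addresses and signs. Let
$\pi_{jk}=\Pr(Q_j=\pm Q_k)$. This equals $1$ if $j=k$, equals $1/(d^2-1)$ if $j$
and $k$ are nonzero labels with $t_j\ne t_k$, and vanishes otherwise.

\begin{lemma}\label{lem:address}
For a random circuit,
\begin{equation}\label{eq:address}
\Pr(s_j\ne0)=\frac{d}{2(d+1)}\quad(j\ne0),\qquad
\Pr(a_j=a_k)=\frac{1+d\,\pi_{jk}}{d+1}\quad(\text{all }j,k).
\end{equation}
In particular, $\Pr(a_j=a_k)<1/(d-1)$ for $j\ne k$.
\end{lemma}

\textit{Proof.}
Up to sign, $Q_j$ is uniform on the $d^2-1$ non-identity strings. We have
$s_j\ne0$ exactly when it has an odd number of $Y$ factors, which is true of
$d(d-1)/2$ strings.

Next, $a_j=a_k$ exactly when $Q_jQ_k$ is diagonal. Replacing every $U_t$ by
$U_tW$, for a fixed Clifford $W$, preserves the law of the circuit and conjugates
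$Q_jQ_k$ by $W$. Up to phase, $Q_jQ_k$ is therefore the identity with probability
$\pi_{jk}$, and is otherwise uniform on the non-identity strings. Of these, $d-1$
are diagonal. Thus $\Pr(a_j=a_k)=\pi_{jk}+(1-\pi_{jk})/(d+1)$.
\done

A union bound and a Chernoff bound now show that enough data survive. Put
$q=K_{ic}/(d-1)$ in the $z$ basis and $q=3/4$ in the $x$ basis.

\begin{lemma}\label{lem:isolate}
Assume $K_{ic}\le d/4$ in the $z$ basis, or $K_c\le d/4$ in the $x$ basis. The
number $G$ of circuits that isolate a given weight satisfies
$\Pr(G\le n_c/16)\le q^{n_c/4}$.
\end{lemma}

\textit{Proof.}
The assumption forces $d\ge4$. By Lemma~\ref{lem:address}, a circuit fails to
isolate $v_j$ with probability at most $K_{ic}/(d-1)\le1/3$. It isolates $u_j$
with probability at least $\frac{d}{2(d+1)}-\frac{d/4-1}{d-1}\ge\frac14$. In both
cases the circuits fail independently, each with probability at most $q\le3/4$.
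Since $q+(1-q)q^4\le\frac98q\le\sqrt q$, Markov's inequality gives
\begin{equation*}
\Pr(G\le n_c/16)\le q^{-n_c/4}\,\E q^{4G}\le q^{-n_c/4}q^{n_c/2}=q^{n_c/4}.
\end{equation*}
\done

\subsection{Sample complexity for worst-case error}

We can now prove the main result, for both kinds of signal at once.

\begin{theorem}\label{thm:fixed}
Let $K_c,K_{ic}\le d/4$ and $0<\epsilon,\delta<1$. Select any $K\ge1$ of the
parameters $\theta_j,\gamma_j$, and put $L=\ln(6K/\delta)$. In each basis use
\begin{equation}
n_c=\left\lceil\frac{4L}{\ln(1/q)}\right\rceil\ \text{circuits}
\qquad\text{and}\qquad
M\ge\frac{288\,L}{A^2\epsilon^2}\ \text{shots}.
\end{equation}
With probability at least $1-\delta$, all $K$ estimates have error at most
$\epsilon+6b/A$.
\end{theorem}

\textit{Proof.}
Put $\eta=A\epsilon/6$. The selected parameters involve $K+1$ weights; fix one of
them, $w$. By Lemma~\ref{lem:isolate}, except with probability $e^{-L}$, the
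average $\hat w$ runs over at least $M/16$ shots. Condition on any circuits for
which it does. The scores are then independent, each lies in an interval of length
$1$, and $\E_0\hat w=w$. Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big(|\hat w-w|>\eta+b\big)\le2e^{-M\eta^2/8}\le2e^{-L}.
\end{equation}
So all $K+1$ weights are estimated to within $\eta'=\eta+b$, except with
probability $3(K+1)e^{-L}\le\delta$.

On this event, let $r=f/g$ be a selected parameter and $\hat r$ its estimate. By
Eq.~\eqref{eq:ratio}, $f-yg$ and $\hat f-y\hat g$ differ by at most $3\eta'$ for
every $y\in[-1,1]$. As $\hat r$ is a minimizer and $f-rg=0$,
\begin{equation*}
A|\hat r-r|\le|f-\hat rg|\le|\hat f-\hat r\hat g|+3\eta'
\le|\hat f-r\hat g|+3\eta'\le6\eta'=A\epsilon+6b .
\end{equation*}
\done

Taking $A=\Omega(1)$ and $b=0$, and selecting all coherent or all incoherent
parameters, gives Eq.~\eqref{eq:main}. Selecting both gives
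$M=O(\log(K_cK_{ic}/\delta)/\epsilon^2)$. The number of circuits is at most
$\lceil14L\rceil$ and does not depend on $\epsilon$, so rounding $M$ up to a
multiple of $n_c$ is harmless. If $K_{ic}\le2^{cN}$ for a constant $c<1$, the $z$
basis needs only $O(\lceil L/N\rceil)$ circuits. These are the circuit counts of
Ref.~\cite{GYMC}, up to constants.

The estimator is also efficient. The stabilizer tableaux~\cite{AG} of the $U_t$
cost $O(TN^3)$ time per circuit, as does compiling the echo. Each pair $(a_j,s_j)$
then costs $O(N^2)$, radix sorting the addresses finds the isolated ones, and each
score costs $O(N)$. Beyond the tableaux, the total is
$O(n_c(K_c+K_{ic})N^2+KMN)$.

\subsection{Larger signal sets}

With more than $d/4$ signals, isolation may be impossible. We then average
Eqs.~\eqref{eq:meanZ} and \eqref{eq:meanX} over the circuit. In a basis where we
do so, $\E$ and $\E_0$, and hence $b$, include this average.

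\begin{theorem}\label{thm:all}
Let $K_c$ and $K_{ic}$ be arbitrary. Assume that $T=1$, or that some non-identity
string $P_*$ is not an incoherent generator. In each basis with more than $d/4$
signals, take $n_c=M$ and average the scores below over all shots. Then the
conclusion of Theorem~\ref{thm:fixed} holds with the same $M$.
\end{theorem}

\textit{Proof.}
For distinct $j,k\in\cC$, choose a Pauli string $R$ that anticommutes with $P_j$
and, if $t_k=t_j$, commutes with $P_k$. This is possible because $P_k\ne P_j$ in
that case. Replacing $U_{t_j}$ by $RU_{t_j}$ preserves the law of the circuit,
negates $Q_j$, and fixes $Q_k$. Hence $s_js_k[a_k=a_j]$ has mean zero. By
Eqs.~\eqref{eq:meanX} and \eqref{eq:address}, the score $2(d+1)X_j/d$ has
leading-order mean $u_j$.

For any label $j$, let $\phi_j=((d+1)[z=a_j]-1)/d$. By Eqs.~\eqref{eq:model} and
\eqref{eq:address}, $\E_0\phi_j=\sum_{k\in\cI_0}\pi_{jk}v_k$. Thus
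\begin{equation}
\E_0\phi_0=v_0,\qquad
\E_0\phi_j=v_j+\frac1{d^2-1}\sum_{k\in\cI:\,t_k\ne t_j}v_k\quad(j\ne0),
\end{equation}
where $v_j=0$ for $j\notin\cI_0$. The last sum depends on $j$ only through $t_j$,
and is empty if $T=1$. A score with leading-order mean $v_j$ is therefore $\phi_j$
if $j=0$ or $T=1$, and $\phi_j-\phi_{(P_*,t_j)}$ otherwise.

All these scores lie in $[-3/2,3/2]$ and are independent from shot to shot.
Hoeffding's inequality bounds the left side of Eq.~\eqref{eq:tail} by
$2e^{-2M\eta^2/9}\le2e^{-L}$. The rest of the proof of Theorem~\ref{thm:fixed} is
unchanged.
\done

The running time is as before, with $n_c=M$. This completes the proof of
Eq.~\eqref{eq:main}.

\section{Bias, readout error, and limitations}

The remarks in this section are not used in Sec.~\ref{sec:proof}.

\subsection{Size of the bias}\label{sec:bias}

Let $\sigma=\sum_j|\theta_j|+\sum_j\gamma_j\le1$. Each signal channel has the form
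$e^{\mathcal L}$ or $\mathrm{id}+\mathcal L$, and the induced trace norms of the
maps $\mathcal L$ sum to at most $2\sigma$. Expanding their product shows that
Eq.~\eqref{eq:first} is accurate to $e^{2\sigma}-1-2\sigma$ in trace norm. Passing
to Eq.~\eqref{eq:model} costs a further $O(\sigma^2)$ in $\ell_1$ norm, because
$A=1-\sum_j\gamma_j+O(\sigma^2)$. The scores are bounded, so $b=O(\sigma^2)$ with
an absolute constant. Like Ref.~\cite{GYMC}, we prove no bound on the bias from
the weaker assumption $\sum_j\theta_j^2+\sum_j\gamma_j\ll1$ alone.

\subsection{Robustness to readout error}

The two robustness arguments of Ref.~\cite{GYMC} carry over. Suppose that each
measured bit is flipped independently with known probability $\gamma_r<1/2$. Write
each score as a multilinear polynomial in the signs $(-1)^{z_i}$, using
$[z=a]=\prod_i\frac12(1+(-1)^{a_i}(-1)^{z_i})$, and divide each observed sign by
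$1-2\gamma_r$. This restores the noiseless mean and leaves the score bounded by
$O((1-2\gamma_r)^{-N})$. Both theorems then hold with $M$ multiplied by
$O((1-2\gamma_r)^{-2N})$, so the scaling with $\epsilon$ is unchanged.

The addresses also form a good code. The proof of Lemma~\ref{lem:address} shows
that, for $j\ne k$, the string $a_j\oplus a_k$ takes any given value with
probability less than $1/(d-1)$. For $\alpha<1/2$, at most $2^{H(\alpha)N}$
strings have Hamming weight at most $\alpha N$, where $H$ is the binary entropy.
By a union bound, the addresses of $\cI_0$ in a given circuit have pairwise
distance above $\alpha N$ with probability at least $1-\delta$, once
$N\ge\log_2(2K_{ic}^2/\delta)/(1-H(\alpha))$.

\subsection{Limitations}

In both examples below, all coherent signals vanish, $\gamma>0$ is as small as we
like, and $\epsilon<\gamma/2$.

\medskip\noindent\textbf{The excluded signal sets---}
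Let $T\ge2$, and let every non-identity string be an incoherent generator. Give
all strings the rate $\gamma$ at one time step and the rate $0$ at the others. The
channel at that step multiplies every non-identity string by
$(1-2\gamma)^{d^2/2}$. It is therefore depolarizing and commutes with every
unitary. Neither the exact outcome distributions nor Eq.~\eqref{eq:model} depend
on which step was chosen. No estimator can then have failure probability below
$1/2$, so the assumption of Theorem~\ref{thm:all} is necessary.

\medskip\noindent\textbf{The number of circuits---}
For $K_{ic}$ close to $d/4$, Theorem~\ref{thm:fixed} uses more $z$-basis circuits
than the $O(\lceil\log(K_{ic}/\delta)/N\rceil)$ proposed in Ref.~\cite{GYMC}. This
cannot be avoided. Let $T=1$ and $2\le m\le N-2$. Take as generators the
$K_{ic}=2^m-1$ non-identity elements of the group of $Z$ strings on the first $m$
qubits. Split this group into halves $S_+$ and $S_-$, of size $h=2^{m-1}$,
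according to whether the first factor is $I$ or $Z$. Consider the two hypotheses
that put rate $\gamma$ on the generators in one half and rate $0$ on the other.

If some element of $S_-$ has address $0$, multiplication by it is an
address-preserving bijection from $S_+$ to $S_-$. The two hypotheses then give the
same output state. Clifford conjugation is transitive on ordered pairs of distinct
commuting non-identity strings, up to signs. Two given elements of $S_-$ therefore
both have address $0$ with probability
$\frac{(d-1)(d-2)}{(d^2-1)(d^2/2-2)}=\frac{2}{(d+1)(d+2)}$. By
inclusion--exclusion, at least one element does so with probability at least
\begin{equation*}
\frac{h}{d+1}-\frac{h(h-1)}{(d+1)(d+2)}\ge\frac{h}{2(d+1)}\ge\frac{K_{ic}}{4d}.
\end{equation*}
The $x$-basis outcomes are uniform under both hypotheses. Under one of them, any
estimator thus fails with probability at least $\frac12(K_{ic}/4d)^{n_c}$, which
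forces
\begin{equation}
n_c\ge\frac{\ln(1/2\delta)}{\ln(4d/K_{ic})}.
\end{equation}
For $K=K_{ic}$ and $\delta\le1/K_{ic}$, this matches the $z$-basis count of
Theorem~\ref{thm:fixed} up to a constant factor.

\end{document}
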